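# Minimax rates for factor-guided functional PCA from a few visits per subject

Claude

*Autonomous unpublished manuscript*

## Abstract

In factor-guided functional principal component analysis (FaFPCA), $p$ functional variables are driven by a few factor processes, each with $K$ eigenfunctions of smoothness $r$. For $n$ subjects, the available theory bounds the error of the loadings by $n^{-1/2}+p^{-1/2}$ and the squared error of the eigenfunctions by $\min(n,p)^{-2r/(2r+1)}$. In this paper we construct closed-form estimators with faster rates and prove lower bounds. With $m\ge2$ visits per subject, the loadings converge at the rate $(nm)^{-1/2}$ for every $p$, under the original identification condition or whenever the factors have distinct eigenspaces. For $K\ge2$ and $m>K$, the minimax squared error of the eigenfunctions is $n^{-1}+(nmp)^{-2r/(2r+1)}$. It is attained through a new determinantal moment equation, and it is parametric as soon as $mp\gtrsim n^{1/(2r)}$, even for bounded $m$. The threshold $K+1$ is sharp. For $3\le m\le K$, the factor $p$ must be replaced by $\sqrt p$, up to logarithms, and for $m=2<K$ it disappears. We also obtain the optimal rate for the scores, and asymptotic normality of the loadings with no relation between $n$ and $p$.

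*Key words and phrases:* blessing of dimensionality; factor model; minimax rate; sparse functional data; volume sampling.

## 1 Introduction

Longitudinal studies now record hundreds or thousands of variables at each visit, while the visits remain few and irregular. Such data are high-dimensional functional data, and they must be compressed both across variables and over time. The standard tool for the second task is functional principal component analysis (FPCA), which can be applied to sparse designs by pooling subjects (Yao et al., 2005).

The relevant theory falls into three groups. The first concerns FPCA at a fixed noise level (Hall et al., 2006; Paul and Peng, 2009; Zhou et al., 2025). The sharpest result, by Yan and Yao (2026), gives the minimax squared error $n^{-1}+(nm)^{-2r/(2r+1)}$ for an eigenfunction of fixed index, and also treats diverging indices. Belhakem (2026) pools several channels observed at shared times; his sparse-design rate is for a fixed number of channels. The second group concerns factor models for high-dimensional functional time series (Tavakoli et al., 2019; Guo et al., 2025; Li et al., 2025). There the bounds for the loadings contain a term $n^{-1/2}$, as in the vector case (Bai, 2003). The third group concerns low-rank functional models on a common grid (Amini and Wainwright, 2012; Han et al., 2024), where the grid must become dense.

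The closest work is that of Wen and Lin (2022), who introduced FaFPCA to combine factor analysis and FPCA under irregular sampling. Their Theorem 1 gives the rate $n^{-1/2}+p^{-1/2}$ for the loadings, and their Theorem 2 gives asymptotic normality when $n/p^2\to0$. With the best spline dimension, their Theorems 3 and 4 give the squared error $\min(n,p)^{-2r/(2r+1)}$ for the scores and eigenfunctions. These bounds do not improve with $m$, nor with $p$ once $p\ge n$. Moreover, their estimator fits a spline to each subject and so needs a diverging number of visits.

In this paper we improve the rates in their Theorems 1, 3 and 4, remove the growth condition from the normality result, and determine how much a large $p$ can help. The loadings converge at the rate $(nm)^{-1/2}$, which would be optimal even with known factors. For independent subjects and $K\ge2$, the minimax squared error of the eigenfunctions is as follows.

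| Visits per subject | Minimax squared error |
|---|---|
| $m>K$ | $n^{-1}+(nmp)^{-2r/(2r+1)}$ |
| $3\le m\le K$ | $n^{-1}+(n\sqrt p)^{-2r/(2r+1)}$, up to logarithms |
| $m=2<K$ | $n^{-2r/(2r+1)}$ |

The main difficulty is the following. Projecting on the loadings reduces the noise variance to order $1/p$. However, the usual pooled covariance estimator does not benefit, because the random times alone give it a variance of order $1/(nm)$ per spline coefficient. Fitting each subject separately is unstable, because the design matrix of a few visits can be singular or nearly so. We use instead a polynomial function of $K+1$ visits. It is exactly unbiased for the required part of the covariance, and it vanishes when the noise is zero and the pilot eigenspace is correct.

Several ingredients are borrowed. Products across visits remove the noise bias, as in Yao et al. (2005) and Lam and Yao (2012). Determinant weights make interpolation unbiased by the identity of Andréief (1886), which is the principle of volume sampling (Dereziński et al., 2022). The number $K+1$ is familiar from noiseless matrix completion (Pimentel-Alarcón et al., 2016), and differencing nearby observations is classical (Rice, 1984). Our rotation step adapts ideas from block term decompositions (De Lathauwer, 2008) and simultaneous block diagonalization (Maehara and Murota, 2011).

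Section 2 describes the model and the estimators, Section 3 states the results, and Section 4 discusses what remains open. The proofs are in the Supplementary Materials.

## 2 Model and Estimation

### 2.1 FaFPCA Model

Subject $i=1,\dots,n$ is seen at times $t_{i1},\dots,t_{im}\in[0,1]$, and we observe

$$X_{il}=Bh_i(t_{il})+u_{il}\in\mathbb R^p,\qquad h_{ia}(t)=\sum_{k=1}^K\xi_{iak}\phi_{ak}(t),\quad a=1,\dots,q. \tag{1}$$

The $p\times q$ matrix $B$ has rows $b_j'$ and columns $B_a$. Write

$$\beta=p^{-1/2}B,\qquad \zeta_i=(\xi_{iak})_{a,k},\qquad S=n^{-1}\sum_i\zeta_i\zeta_i',\qquad N=nm.$$

Let $P_a$ be the projection on the eigenspace $\operatorname{span}(\phi_{a1},\dots,\phi_{aK})$. The norm $\|\cdot\|$ is the Euclidean, Frobenius, $L^2$ or Hilbert–Schmidt norm, as appropriate. We use three identification conditions.

**(I1)** $B'B=pI_q$.

**(I2)** $\|S-\operatorname{diag}S\|=O_p(\omega_n)$ for a sequence $0\le\omega_n\le n^{-1/2}$.

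**(I3)** For each $a$, the functions $\phi_{a1},\dots,\phi_{aK}$ are orthonormal.

Wen and Lin (2022) require $S$ to be exactly diagonal, which is the case $\omega_n=0$. For independent, identically distributed (iid) subjects with uncorrelated scores, $\omega_n=n^{-1/2}$. Columns of $B$ and eigenfunctions are determined up to sign, and every estimate is compared with its target after aligning signs.

### 2.2 Estimation Procedure

We use the piecewise polynomial orthonormal basis $\psi_1,\psi_2,\dots$ of Alpert (1993). Its first $\lceil r\rceil$ members are polynomials. Then, from coarse to fine, each dyadic interval carries $\lceil r\rceil$ members that are supported on it and integrate to zero. When $\tau/\lceil r\rceil$ is a power of two, the first $\tau$ members span the piecewise polynomials of degree less than $\lceil r\rceil$ on $\tau/\lceil r\rceil$ equal intervals. Only such dimensions are used. Let $\Pi_\tau$ be the projection on this space, and let $\pi_\tau(t)=\sum_{d\le\tau}\psi_d(t)\psi_d$. Fix also a constant dimension $D$, and put $\psi^D=(\psi_1,\dots,\psi_D)'$.

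**Loadings.** Divide each subject's visits into $\lfloor m/2\rfloor$ disjoint pairs, without reference to the times. Index the pairs by $s$, and write $\operatorname{avg}$ for the average over $s$. With $Z_{sl}=p^{-1/2}X_{sl}\otimes\psi^D(t_{sl})$, define

$$\hat U=\operatorname{avg}\tfrac12(Z_{s1}Z_{s2}'+Z_{s2}Z_{s1}'),\qquad \hat G=\operatorname{tr}_2\hat U . \tag{2}$$

Here $\operatorname{tr}_2$ is the linear map with $\operatorname{tr}_2(A_1\otimes A_2)=A_1\operatorname{tr}A_2$. Let $\hat\beta$ contain the $q$ leading eigenvectors of $\hat G$, and set $\hat B=p^{1/2}\hat\beta$.

When the factors have different eigenspaces, the orientation of $\hat B$ can be refined. Let $\hat P$ be the projection on the $qK$ leading eigenvectors of $(\hat\beta\otimes I_D)'\hat U(\hat\beta\otimes I_D)$. Consider the self-adjoint map

$$\hat{\mathcal F}(T)=\operatorname{tr}_2\{\hat P(T\otimes I_D)\hat P\}$$

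on symmetric $q\times q$ matrices. Let $\hat T$ be the projection of $T_0=\operatorname{diag}(q,\dots,1)$ on the span of its $q$ leading eigenvectors. Let $\hat Q$ contain the eigenvectors of $\hat T$, in decreasing order of eigenvalue. Set $\hat B^*=\hat B\hat Q$.

**Eigenfunctions.** The key moment equation is the following.

**Proposition 1.** *Let $f=(f_1,\dots,f_K)'$ be bounded orthonormal functions, and let $g$ be bounded. Let $y_l=g(t_l)+\varepsilon_l$ for $l\le K+1$, where the pairs $(t_l,\varepsilon_l)$ are independent, $t_l$ is uniform on $[0,1]$, $\mathbb E(\varepsilon_l\mid t_l)=0$ and $\mathbb E\varepsilon_l^2<\infty$. Let $F=(f_k(t_l))_{l,k\le K}$, with adjugate $\operatorname{adj}F$, and put*

$$z=(\operatorname{adj}F)(y_1,\dots,y_K)',\qquad R=(\det F)\,y_{K+1}-f(t_{K+1})'z. \tag{3}$$

*(i) $R$ is unchanged when a linear combination of $f_1,\dots,f_K$ is added to $g$.*

*(ii) For every bounded $v$ orthogonal to $f_1,\dots,f_K$,*

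$$\mathbb E\{Rz_k\,v(t_{K+1})\}=K!\,\langle g,v\rangle\langle g,f_k\rangle .$$

Part (i) will make the variance small. Part (ii) shows that there is no bias, although $Rz_k$ contains squared errors of unknown variance.

Divide each subject's visits into as many disjoint blocks as possible, of size $K+1$ if $m>K$ and of size $\min(m,3)$ otherwise. Assign the blocks at random to three folds whose sizes differ by at most one, and write $\operatorname{avg}_e$ for the average over fold $e$. For factor $a$, proceed in three steps.

*Step 1.* Compute the estimator $\hat B$ from the first two visits of the blocks in fold 1, and call it $\tilde B$. Put $y_{sl}=p^{-1}\tilde B_a'X_{sl}$.

*Step 2.* Let $\tilde\phi_1,\dots,\tilde\phi_K$ be the leading left singular functions of the operator

$$\hat F=\operatorname{avg}_2\,y_{s1}y_{s2}\,\pi_\tau(t_{s1})\otimes\pi_D(t_{s2}).$$

Let $\tilde P$ be the projection on their span.

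*Step 3.* Let $(\hat c_{kk'})$ be the symmetric part of the matrix with entries $\operatorname{avg}_3\,y_{s1}y_{s2}\tilde\phi_k(t_{s1})\tilde\phi_{k'}(t_{s2})$. If $m>K$, compute $R_s$ and $z_s$ from (3) with $f=\tilde\phi$, and set

$$\hat W_k=\frac1{K!}\operatorname{avg}_3\,R_sz_{sk}\,(I-\tilde P)\pi_\tau(t_{s,K+1}). \tag{4}$$

If $m\le K$, set $\hat W_k=(I-\tilde P)\sum_{d\le\tau}\hat w_{dk}\psi_d$. When $m=2$ or $d\le\lceil r\rceil$, take

$$\hat w_{dk}=\operatorname{avg}_3\,\psi_d(t_{s1})\,y_{s1}y_{s2}\,\tilde\phi_k(t_{s2}).$$

Otherwise, let $I_d$ be the dyadic interval carrying $\psi_d$. Choose an interval $I_d^*$ with $I_d\subset I_d^*\subset[0,1]$ and length $\max(|I_d|,p^{-1/2})$, and take

$$\hat w_{dk}=\operatorname{avg}_3\,\psi_d(t_{s1})\frac{1\{t_{s2}\in I_d^*\}}{|I_d^*|}(y_{s1}-y_{s2})\,y_{s3}\,\tilde\phi_k(t_{s3}). \tag{5}$$

In all cases, $\hat\phi_{a1},\dots,\hat\phi_{aK}$ are the leading eigenfunctions of

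$$\hat{\mathcal C}_a=\sum_{k,k'}\hat c_{kk'}\,\tilde\phi_k\otimes\tilde\phi_{k'}+\sum_k(\hat W_k\otimes\tilde\phi_k+\tilde\phi_k\otimes\hat W_k). \tag{6}$$

This operator has rank at most $2K$. No iteration is needed.

**Scores.** Suppose $m>K$. Compute $\tilde B$ and $\hat\phi_a=(\hat\phi_{ak})_k$ without subject $i$. Estimate $\zeta_{ia}=(\xi_{iak})_k$ by the least squares regression of $p^{-1}\tilde B_a'X_{il}$ on $\hat\phi_a(t_{il})$ over $l\le m$.

### 2.3 Determining the ranks and the spline dimension

The matrices $\hat G$ and $\hat U$ have, with probability tending to one, exactly $q$ and $qK$ eigenvalues above $N^{-1/4}$; see the proof of Theorem 1. We therefore treat $q$ and $K$ as known. We choose

$$\tau\asymp\min\{(Np_*)^{1/(2r+1)},\,N^{1/(2r)}\},\qquad p_*=\begin{cases}p,&m>K,\\ \sqrt p,&3\le m\le K,\\ 1,&m=2\le K.\end{cases} \tag{7}$$

## 3 Theoretical Properties

The constants $q$, $K$, $r\ge2$ and $L$ are fixed, and $D$ is a sufficiently large constant depending only on them. We let $n\to\infty$, while $m\ge2$ and $p\ge2$ depend on $n$ in an arbitrary way. The bounds hold along every sequence of models satisfying (I1)–(I3) and the stated conditions.

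**(A1)** The scores, random or fixed, are independent of the times and errors. They satisfy $n^{-1}\sum_i\mathbb E\|\zeta_i\|^8\le L$ and $\|S-\Sigma\|=o_p(1)$, where $\Sigma=\operatorname{diag}(\rho_{ak})$ and $\rho_{ak}\le L$. With $\Lambda_a=\sum_k\rho_{ak}$ and $\rho_{a,K+1}=\Lambda_{q+1}=0$, all gaps $\rho_{ak}-\rho_{a,k+1}$ and $\Lambda_a-\Lambda_{a+1}$ are at least $1/L$.

**(A2)** $\max_j\|b_j\|\le L$.

**(A3)** The pairs $(t_{il},u_{il})$ are independent, $t_{il}$ is uniform, and $\mathbb E(u_{il}\mid t_{il})=0$. For all unit vectors $v$, $\mathbb E\{(v'u_{il})^4\mid t_{il}\}\le L$.

**(A4)** Each $\phi_{ak}$ has Hölder norm of order $r$ at most $L$.

**(A5)** $\|P_a-P_c\|\ge1/L$ for $a\ne c$.

The gaps in (A1) identify the labels of the factors and eigenfunctions. Condition (A3) allows an unknown error covariance that is nondiagonal and changes with time. It makes explicit two features of Wen and Lin (2022): their quadrature presupposes uniform times, and we read their independence assumption as applying to all visits, as in their simulations. Our fourth-moment bound concerns all directions $v$, and in this respect it is stronger than theirs.

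Condition (A4) is their smoothness assumption. They allow $K$ to diverge, but a Hölder ball is precompact in $L^2$ and contains only boundedly many orthonormal functions. Thus $K$ is bounded under their assumptions as well. Condition (A5) is used only for $\hat B^*$.

Put $\mu_p=1+\max_{i,l}\mathbb E\max_ju_{ilj}^4$.

**Theorem 1.** *Under (A1)–(A4), for each $j$,*

$$\|\hat b_j-b_j\|=O_p\{(nm)^{-1/2}+\omega_n\}.$$

*If $\mu_p\log p=O(nm)$, then*

$$\max_j\|\hat b_j-b_j\|=O_p\Big\{\Big(\frac{\log p}{nm}\Big)^{1/2}+\omega_n\Big\}.$$

*If (A5) also holds, the rows of $\hat B^*$ satisfy both bounds with $\omega_n$ deleted.*

Under the identification condition of Wen and Lin (2022), Theorem 1 replaces their rate $n^{-1/2}+p^{-1/2}$ by $(nm)^{-1/2}$. Their tail condition makes $\mu_p$ bounded, and sub-Gaussian errors give $\mu_p=O(\log^2p)$. The last assertion shows that the loadings can converge faster than $n^{-1/2}$ even for iid subjects, whose score covariance is estimable only at the rate $n^{-1/2}$.

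**Theorem 2.** *Assume (A1)–(A4). Suppose that either the scores are fixed with $S$ diagonal, in which case put $n_*=nm$, or they are iid with mean zero and covariance $\Sigma$, in which case put $n_*=n$. Let $\gamma_1>\dots>\gamma_q$ be the nonzero eigenvalues of $\mathbb E\hat G$, and let $\mathcal E_0=\hat G-\mathbb E\hat G$. Then $\hat b_j-b_j=\ell_j+O_p(1/n_*)$, where*

$$\ell_{ja}=\frac{(p^{1/2}e_j-\beta b_j)'\mathcal E_0\beta_a}{\gamma_a}+\sum_{c\ne a}b_{jc}\frac{\beta_c'\mathcal E_0\beta_a}{\gamma_a-\gamma_c}$$

*and $e_j$ is the $j$th coordinate vector. For every fixed $v$ with $\liminf n_*\operatorname{var}(v'\ell_j)>0$,*

$$v'(\hat b_j-b_j)\big/\operatorname{var}(v'\ell_j)^{1/2}\xrightarrow{d}N(0,1).$$

The condition $n/p^2\to0$ is not needed, and $p$ may even be fixed.

For the scores, let $\kappa_i$ be the smallest eigenvalue among the matrices $\Xi_{ia}=m^{-1}\sum_l\phi_a(t_{il})\phi_a(t_{il})'$, $a\le q$.

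**Theorem 3.** *Assume (A1)–(A4), $m>K$ and $\|\zeta_i\|=O_p(1)$. For every fixed $\kappa>0$,*

$$\|\hat\zeta_i-\zeta_i\|\,1\{\kappa_i\ge\kappa\}=O_p\{n^{-1/2}+(mp)^{-1/2}\}.$$

*Moreover, $\mathbb P(\kappa_i<1/2)=O(1/m)$.*

The indicator excludes subjects whose visits would determine their scores poorly even with known eigenfunctions. It can be dropped when $m\to\infty$, as the estimator of Wen and Lin (2022) requires. Their rate $\min(n,p)^{-r/(2r+1)}$ is thus replaced by a parametric one.

**Theorem 4.** *Assume (A1)–(A4), and choose $\tau$ by (7). Put $\lambda_n=\log N$ if $3\le m\le K$, and $\lambda_n=1$ otherwise. Then, for each $a$,*

$$\sum_{k=1}^K\|\hat\phi_{ak}-\phi_{ak}\|^2=O_p\Big\{\omega_n^2+\frac{\lambda_n}{nm}+(nmp_*)^{-2r/(2r+1)}\Big\}.$$

For $m>K$, the number of variables multiplies the sample size. The rate $n^{-1}$ is reached when $mp\gtrsim n^{1/(2r)}$, whereas FPCA at a fixed noise level needs $m\gtrsim n^{1/(2r)}$ (Yan and Yao, 2026). For example, take $r=2$, $m=K+1$ and $p=n^{1/4}$. The bound of Wen and Lin (2022) is then $n^{-1/5}$, the fixed-noise rate is $n^{-4/5}$, and Theorem 4 gives $n^{-1}$.

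We turn to lower bounds. Let $\mathcal M$ be the class of models satisfying (A1)–(A5) with iid $N(0,\Sigma)$ scores and $N(0,I_p)$ errors independent of the times. Let $\mathcal M_0$ be the same class without (A5). Losses are minimized over signs. We call $\delta_n$ a *lower rate* for a loss if, for some $c>0$,

$$\liminf_n\ \inf_{\text{estimators}}\ \sup_{\text{models}}\ \mathbb P(\text{loss}\ge c\,\delta_n)>0 .$$

**Theorem 5.** *Let $L$ be sufficiently large and $p\ge2q$.*

*(a) Over $\mathcal M$, $(nm)^{-1/2}$ is a lower rate for $\|\hat b_j-b_j\|$. If $\log p\le nm$, then $\{\log p/(nm)\}^{1/2}$ is a lower rate for the maximum over $j$. Over $\mathcal M_0$ with $q\ge2$, $n^{-1/2}$ is a lower rate for both losses.*

*(b) Over $\mathcal M$ with $K\ge2$, $n^{-1/2}+(mp)^{-1/2}$ is a lower rate for $\|\hat\zeta_i-\zeta_i\|$.*

*(c) Over $\mathcal M$ with $K\ge2$, a lower rate for $\sum_k\|\hat\phi_{1k}-\phi_{1k}\|^2$ is*

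$$n^{-1}+(nmp_\circ)^{-2r/(2r+1)},\qquad p_\circ=\begin{cases}p,&m>K,\\ 1,&m=2<K,\\ \sqrt p\,\log^{m-1}(ep),&\text{otherwise.}\end{cases}$$

Hence Theorem 1 is sharp for iid subjects, with or without (A5), and Theorem 3 is sharp when $m\to\infty$. Theorems 4 and 5(c) together give the table in Section 1.

**Remark 1.** In the example after Theorem 4, with $K\ge3$, removing a single visit from each subject changes the minimax rate from $n^{-1}$ to $n^{-9/10}$, up to logarithms. With $m\le K$, any observed vector can typically be interpolated within the eigenspace. The small noise level then helps only through nearly coincident times, which is what (5) exploits.

## 4 Discussion

We have obtained optimal rates for the loadings, scores and eigenfunctions of FaFPCA with closed-form estimators. For the eigenfunctions, the blessing of dimensionality is complete with $K+1$ visits, partial with three to $K$ visits, and absent with two visits when $K\ge3$.

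Some cases are not settled. Logarithmic gaps remain for $3\le m\le K$, and the upper and lower bounds differ polynomially in $p$ when $m=K=2$. Optimality for the eigenfunctions is proved for iid subjects, not under the exact constraint $\omega_n=0$. We have not bounded the maximum score error over subjects. Errors that are correlated across visits, unknown visit densities and adaptation to $r$ would need further work.

## Supplementary Materials A: Notations

The letters $C,c$ denote positive constants depending only on $q,K,r,L,D$. For functions, $f\otimes g$ is the operator $v\mapsto\langle g,v\rangle f$. The Hölder norm is $\|\cdot\|_{(r)}$, and $\zeta_s$ is the score vector of the subject containing block $s$. We write $\eta=N^{-1/2}+\omega_n$ and use the following standard facts.

**(F1)** $\|\pi_\tau(t)\|^2\le C\tau$ and $\|f-\Pi_\tau f\|_\infty\le C\tau^{-r}\|f\|_{(r)}$. In particular, $\|f\|_\infty\le C\tau^{1/2}\|f\|$ on the range of $\Pi_\tau$.

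**(F2)** For $M$ independent Hilbert-valued variables, $\mathbb E\|\operatorname{avg}(Y_s-\mathbb EY_s)\|^2\le M^{-1}\operatorname{avg}\mathbb E\|Y_s\|^2$. We apply this conditionally, noting that a conditional second moment $O_p(\delta^2)$ implies that the variable is $O_p(\delta)$.

**(F3)** Let $A,\hat A$ be self-adjoint of finite rank. If a group of consecutive eigenvalues of $A$ is separated from the others by $\delta$, the corresponding eigenprojections differ by at most $2^{3/2}\|\hat A-A\|/\delta$. The same bound holds for a single eigenvector, up to sign (Yu et al., 2015). For left singular functions we apply this to $AA^*$.

**(F4)** For Hilbert-valued $Y_{sj}$, $j\le p$, that are independent over $s$,

$$\mathbb E\max_j\Big\|\sum_s(Y_{sj}-\mathbb EY_{sj})\Big\|\le C(\log p)^{1/2}\Big(\mathbb E\max_j\sum_s\|Y_{sj}\|^2\Big)^{1/2}.$$

This follows by symmetrization from the tail bound $2\exp\{-x^2/(2\sum_s\|y_s\|^2)\}$ for the norm of a Rademacher sum $\sum_s\pm y_s$ (Pinelis, 1994).

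**(F5)** Suppose that the targets of $\mathbb P_0,\dots,\mathbb P_{M_0}$ are pairwise at distance at least $2\delta$, and that $\mathrm{KL}(\mathbb P_w,\mathbb P_0)\le\frac1{10}\log\max(M_0,2)$ for all $w$. Then every estimator errs by at least $\delta$ under one of these laws, with probability bounded below by a positive absolute constant (Tsybakov, 2009, Theorems 2.2 and 2.5).

## Supplementary Materials B: Proofs

**Proof of Proposition 1.** Adding $f'\alpha$ to $g$ adds $(\operatorname{adj}F)F\alpha=(\det F)\alpha$ to $z$. The two resulting changes in $R$ cancel, which proves (i).

For (ii), condition on the first $K$ observations. Since $v$ is orthogonal to $f$,

$$\mathbb E\{Rv(t_{K+1})\mid (t_l,y_l)_{l\le K}\}=(\det F)\langle g,v\rangle .$$

It remains to compute $\mathbb E(z_k\det F)$. The errors enter linearly and have conditional mean zero, so they drop out. By Cramer's rule, $z_k$ then becomes $\det(g_{k'}(t_l))$, where $g_k=g$ and $g_{k'}=f_{k'}$ for $k'\ne k$. Expanding both determinants over permutations gives Andréief's identity

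$$\mathbb E\{\det(f_{k'}(t_l))\det(g_{k'}(t_l))\}=K!\det(\langle f_{k'},g_{k''}\rangle).$$

The last matrix is the identity with column $k$ replaced by $(\langle f_{k'},g\rangle)_{k'}$. Its determinant is $\langle g,f_k\rangle$. ∎

**Proof of Theorem 1.** There are $M\asymp N$ pairs, and they are independent given the scores.

a) *The moment matrices.* Put $\theta_{ak}=\int\psi^D\phi_{ak}$, and let $A$ have columns $\beta_a\otimes\theta_{ak}$. Given the scores, $Z_{sl}$ has mean $A\zeta_s$, so $\hat U$ has mean $ASA'$. Condition (A3) gives $\mathbb E\|p^{-1/2}u_{sl}\|^4\le L$, and (I1) gives $\|p^{-1/2}Bh_i(t)\|\le C\|\zeta_i\|$. By (F2),

$$\|\hat U-ASA'\|=O_p(N^{-1/2}).$$

Taking the partial trace,

$$\hat G=\beta\Gamma\beta'+\mathcal E,\qquad \|\mathcal E\|=O_p(N^{-1/2}),\qquad \Gamma_{ac}=\sum_{k,k'}S_{ak,ck'}\,\theta_{ak}'\theta_{ck'} .$$

By (I2), $\Gamma$ is within $O_p(\omega_n)$ of the diagonal matrix with entries $\sum_kS_{ak,ak}\|\theta_{ak}\|^2$.

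By (F1), we can take $D$ so large that the following hold:

- The Gram matrix of $(\theta_{ak})_k$ is at least $I/2$ for each $a$.
- With probability tending to one, the diagonal entries above decrease with gaps at least $1/(2L)$, including the gap to zero.
- Under (A5), the projections $P_a^D$ on $\operatorname{span}(\theta_{ak})_k$ are pairwise at distance at least $1/(2L)$.

Thus $\beta\Gamma\beta'$ and $ASA'$ have ranks $q$ and $qK$, with nonzero eigenvalues bounded below. Weyl's inequality gives the claim in Section 2.3. With $H=\beta'\hat\beta$, (F3) gives

$$\|H-I\|=O_p(\eta). \tag{8}$$

b) *Rows of $\mathcal E$.* Put $\delta_j=p^{1/2}\|\mathcal Ee_j\|$. The vector $p^{1/2}\hat Ge_j$ is the average of

$$Y_{sj}=\tfrac12\,\psi^D(t_{s1})'\psi^D(t_{s2})\;p^{-1/2}(X_{s1j}X_{s2}+X_{s2j}X_{s1}).$$

The two visits are conditionally independent. Hence (A2) and (A3) give, conditionally on the scores,

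$$\mathbb E\|Y_{sj}\|^4\le C(1+\|\zeta_s\|^8),\qquad \mathbb E\max_j\|Y_{sj}\|^4\le C\mu_p(1+\|\zeta_s\|^8).$$

Therefore $\delta_j=O_p(N^{-1/2})$. Applying (F4) to the real variables $\|Y_{sj}\|^2$, the conditional mean of $\max_j\sum_s\|Y_{sj}\|^2$ is

$$O_p\{M+(M\mu_p\log p)^{1/2}\}=O_p(M).$$

Applying (F4) to $Y_{sj}$ now gives $\max_j\delta_j=O_p\{(\log p/N)^{1/2}\}$.

c) *The estimator $\hat B$.* Let $\hat\Gamma$ be the diagonal matrix of the $q$ leading eigenvalues of $\hat G$, so that $\|\hat\Gamma^{-1}\|=O_p(1)$. Multiplying $\hat\beta=\hat G\hat\beta\hat\Gamma^{-1}$ by $I-\beta\beta'$ yields

$$\hat\beta-\beta H=(I-\beta\beta')\mathcal E\hat\beta\hat\Gamma^{-1},\qquad \hat b_j'-b_j'H=(p^{1/2}e_j-\beta b_j)'\mathcal E\hat\beta\hat\Gamma^{-1}. \tag{9}$$

So $\|\hat b_j-H'b_j\|\le O_p(1)(\delta_j+\|\mathcal E\|)$, where the $O_p(1)$ factor does not depend on $j$. Together with (8), this proves the bounds for $\hat B$.

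d) *The estimator $\hat B^*$.* By (9),

$$H'H=I-(\hat\beta-\beta H)'(\hat\beta-\beta H)=I+O_p(N^{-1}).$$

Hence $H'=Q+O_p(N^{-1})$ for an orthogonal matrix $Q$, and $Q=I+o_p(1)$ by (8). The matrix $(\hat\beta\otimes I)'A$ has columns $H'e_a\otimes\theta_{ak}$. It follows that $(\hat\beta\otimes I)'\hat U(\hat\beta\otimes I)$ is within $O_p(N^{-1/2})$ of $A_QSA_Q'$, where $A_Q$ has columns $Q_a\otimes\theta_{ak}$.

The nonzero eigenvalues of $A_QSA_Q'$ are bounded below, and the projection on its range is $P=\sum_aQ_aQ_a'\otimes P_a^D$. By (F3), $\|\hat P-P\|=O_p(N^{-1/2})$. Thus $\hat{\mathcal F}$ is within $O_p(N^{-1/2})$ of the map

$$\mathcal F(T)=\operatorname{tr}_2\{P(T\otimes I)P\}=\sum_{a,c}\operatorname{tr}(P_a^DP_c^D)\,(Q_a'TQ_c)\,Q_aQ_c' .$$

This map has eigenvalue $K$ on each $Q_aQ_a'$. On $Q_aQ_c'+Q_cQ_a'$ with $a\ne c$, its eigenvalue is $K-\|P_a^D-P_c^D\|^2/2\le K-1/(8L^2)$. By (F3),

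$$\hat T=\sum_a(Q_a'T_0Q_a)\,Q_aQ_a'+O_p(N^{-1/2}).$$

Since $Q_a'T_0Q_a=q+1-a+o_p(1)$, a further use of (F3) gives $\hat Q=Q+O_p(N^{-1/2})$. Finally, $\hat b_j^*=\hat Q'\hat b_j$, so

$$\|\hat b_j^*-b_j\|\le\|\hat b_j-H'b_j\|+L\|\hat Q'H'-I\|\le O_p(1)(\delta_j+N^{-1/2}).\qquad∎$$

**Proof of Theorem 2.** In both cases $\mathbb E\hat G=\beta\operatorname{diag}(\gamma_a)\beta'$, with gaps bounded below, and $\|\mathcal E_0\|=O_p(n_*^{-1/2})$. Hence $\hat\beta_a-\beta_a$ and the errors $\hat\gamma_a-\gamma_a$ of the eigenvalues are $O_p(n_*^{-1/2})$. We have

$$H_{aa}=1-\tfrac12\|\hat\beta_a-\beta_a\|^2,\qquad (\hat\gamma_a-\gamma_c)H_{ca}=\beta_c'\mathcal E_0\hat\beta_a\quad(c\ne a).$$

In the second identity of (9) we may replace $\mathcal E$ by $\mathcal E_0$, because $(p^{1/2}e_j-\beta b_j)'\beta=0$. Replacing $\hat\beta_a$ and $\hat\gamma_a$ by $\beta_a$ and $\gamma_a$ in these identities costs $O_p(1/n_*)$, and gives the expansion.

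The variable $v'\ell_j$ is an average of order $n_*$ independent centered terms, one per pair in the first case and one per subject in the second. By the moment bounds in parts a) and b) above, their average fourth moment is bounded. Lyapunov's theorem completes the proof. ∎

We prove Theorem 4 before Theorem 3.

**Proof of Theorem 4.** Put $\varrho^2=\omega_n^2+\lambda_n/N+(Np_*)^{-2r/(2r+1)}$ and $\epsilon=(\tau/N)^{1/2}+\tau^{-r}+\eta$. By (7), $\tau\lesssim N^{1/2}$, and therefore

$$\eta^2+\tau^{-2r}+\frac{\tau}{Np_*}\lesssim\varrho^2,\qquad \epsilon^2\lesssim\varrho,\qquad \frac{\tau\epsilon^2}{N}\lesssim\varrho^2 . \tag{10}$$

a) *Reduction to one factor.* Each fold is a simple random sample of order $N$ blocks. So $\operatorname{avg}_e\zeta_s\zeta_s'=S+O_p(N^{-1/2})$ and $\operatorname{avg}_e\|\zeta_s\|^8=O_p(1)$. Part a) of the proof of Theorem 1, applied conditionally on the split, shows that $H=p^{-1}B'\tilde B$ satisfies (8). Also $|H_{ca}|\le1$.

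For a block $s$ of subject $i$ in fold 2 or 3,

$$y_{sl}=g_s(t_{sl})+\varepsilon_{sl},\qquad g_s=\sum_cH_{ca}h_{ic},\qquad \varepsilon_{sl}=p^{-1}\tilde B_a'u_{sl}.$$

Here $\|g_s\|_{(r)}\le C\|\zeta_s\|$. Given the scores, the split and fold 1, the pairs $(t_{sl},\varepsilon_{sl})$ are independent, with

$$\mathbb E(\varepsilon_{sl}\mid t_{sl})=0,\qquad \mathbb E(\varepsilon_{sl}^4\mid t_{sl})\le Lp^{-2}.$$

Define $\mathcal C^{(e)}=\operatorname{avg}_e\,g_s\otimes g_s$ and $\mathcal C_a=\sum_kS_{ak,ak}\,\phi_{ak}\otimes\phi_{ak}$. By (8), (I2) and (F1),

$$\|\mathcal C^{(e)}-\mathcal C_a\|=O_p(\eta),\qquad \|(I-\Pi_\tau)\mathcal C^{(e)}\|=O_p(\tau^{-r}),\qquad e=2,3. \tag{11}$$

b) *The pilot.* The conditional mean of $\hat F$ is $\bar F=\Pi_\tau\mathcal C^{(2)}\Pi_D$. By (F1) and (F2), $\|\hat F-\bar F\|=O_p\{(\tau/N)^{1/2}\}$. With (11), this gives $\|\hat F-\mathcal C_a\Pi_D\|=O_p(\epsilon)$. The operator $\mathcal C_a\Pi_D$ has the same range as $P_a$, and its $K$th singular value is bounded below with probability tending to one. By (F3), $\|\tilde P-P_a\|=O_p(\epsilon)$. Consequently $g_s^\perp=(I-\tilde P)g_s$ satisfies

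$$\|g_s^\perp\|\le C\|\zeta_s\|(\|\tilde P-P_a\|+\|H-I\|)=\|\zeta_s\|\,O_p(\epsilon), \tag{12}$$

uniformly in $s$.

We also need a uniform bound. Each $\tilde\phi_k$ equals $\hat Fv_k$ for some $v_k$ with $\|v_k\|=O_p(1)$. Since $\|\mathcal C^{(2)}\Pi_Dv_k\|_{(r)}=O_p(1)$, (F1) gives

$$\|\tilde\phi_k\|_\infty\le\|\bar Fv_k\|_\infty+C\tau^{1/2}\|\hat F-\bar F\|\,\|v_k\|=O_p(1+\tau N^{-1/2})=O_p(1). \tag{13}$$

c) *The correction.* From now on, condition also on fold 2. Let $C_*$ denote an $O_p(1)$ quantity that is fixed by the conditioning and does not depend on $s$. Put

$$c_{kk'}=\langle\tilde\phi_k,\mathcal C^{(3)}\tilde\phi_{k'}\rangle,\qquad W_k=(\Pi_\tau-\tilde P)\mathcal C^{(3)}\tilde\phi_k .$$

The statistic $\hat c_{kk'}$ is unbiased for $c_{kk'}$, with error $O_p(N^{-1/2})$. We claim that

$$\|\hat W_k-W_k\|=O_p(\varrho). \tag{14}$$

Suppose first that $m>K$. The $\tilde\phi_k$ lie in the range of $\Pi_\tau$. So, for any $v\in L^2$,

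$$\langle(I-\tilde P)\pi_\tau(t),v\rangle=\{(\Pi_\tau-\tilde P)v\}(t).$$

This function of $t$ is bounded and orthogonal to all $\tilde\phi_k$. By Proposition 1(ii), $\hat W_k$ is unbiased for $W_k$.

By Proposition 1(i), we may replace $g_s$ by $g_s^\perp$ in $R_s$. Using (13),

$$R_s^2\le C_*\sum_l\{g_s^\perp(t_{sl})^2+\varepsilon_{sl}^2\},\qquad z_{sk}^2\le C_*\Big(\|\zeta_s\|^2+\sum_l\varepsilon_{sl}^2\Big).$$

Given the times, the errors have second moments at most $C/p$ and fourth moments at most $C/p^2$. Therefore

$$\mathbb E(R_s^2z_{sk}^2)\le C_*(1+\|\zeta_s\|^2)(\|g_s^\perp\|^2+p^{-1}).$$

By (F1), (F2) and (12),

$$\|\hat W_k-W_k\|^2=O_p\Big\{\frac\tau N\Big(\epsilon^2+\frac1p\Big)\Big\}.$$

Now (10) gives (14).

Suppose next that $m\le K$. Every $\hat w_{dk}$ is unbiased for $\langle\psi_d,\mathcal C^{(3)}\tilde\phi_k\rangle$. In (5), the term containing $y_{s2}$ has mean zero because $\int\psi_d=0$. Hence $\hat W_k$ is again unbiased for $W_k$. The coefficients that do not use (5) have variance at most $C_*/N$. This proves (14) when $m=2$.

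For (5), write $x_d=|I_d^*|$. The summand vanishes unless both $t_{s1}$ and $t_{s2}$ lie in $I_d^*$, and then $|g_s(t_{s1})-g_s(t_{s2})|\le C\|\zeta_s\|x_d$. Its second moment is thus at most

$$Cx_d^{-1}(\|\zeta_s\|^2x_d^2+p^{-1})(1+\|\zeta_s\|^2)\le C(1+\|\zeta_s\|^4)\,x_d ,$$

because $p^{-1}\le x_d^2$. The lengths $|I_d|$ sum to $\lceil r\rceil$ at each dyadic level, so $\sum_dx_d\le C(\log\tau+\tau p^{-1/2})$. Therefore

$$\|\hat W_k-W_k\|^2=O_p\Big(\frac{\log N}{N}+\frac{\tau}{N\sqrt p}\Big),$$

which proves (14) in the remaining case.

d) *Conclusion.* Let $\bar{\mathcal C}$ be the operator (6) with $c_{kk'}$ and $W_k$ in place of their estimates. By part c), $\|\hat{\mathcal C}_a-\bar{\mathcal C}\|=O_p(\varrho)$. Furthermore,

$$\mathcal C^{(3)}-\bar{\mathcal C}=\operatorname{avg}_3\,g_s^\perp\otimes g_s^\perp+(I-\Pi_\tau)\mathcal C^{(3)}\tilde P+\tilde P\mathcal C^{(3)}(I-\Pi_\tau).$$

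By (11) and (12), the right side has norm $O_p(\epsilon^2+\tau^{-r})$. Using (10) and (11), we obtain $\|\hat{\mathcal C}_a-\mathcal C_a\|=O_p(\varrho)$. The eigenvalues of $\mathcal C_a$ have gaps at least $1/(2L)$ with probability tending to one, so (F3) completes the proof. ∎

**Proof of Theorem 3.** Deleting subject $i$ changes $S$ by $O_p(1/n)$. So (8) and Theorem 4 apply to the remaining subjects with $\omega_n$ of order $n^{-1/2}$. Put $\varrho_0=n^{-1/2}+(mp)^{-1/2}$. Since

$$(nmp)^{-2r/(2r+1)}\le(nmp)^{-1/2}\le\varrho_0^2,$$

both $\|H-I\|$ and $\|\hat\phi_{ak}-\phi_{ak}\|$ are $O_p(\varrho_0)$.

Condition on the scores, the split and the other subjects. Write the responses as $g_i(t_{il})+\varepsilon_{il}$, as in part a) of the preceding proof. The function $\Delta_i=g_i-\hat\phi_a'\zeta_{ia}$ has norm $O_p(\varrho_0)$. The mean square of a function over the times $t_{il}$ has expectation equal to its squared $L^2$ norm. By the Cauchy–Schwarz inequality, $\hat\Xi=m^{-1}\sum_l\hat\phi_a(t_{il})\hat\phi_a(t_{il})'$ equals $\Xi_{ia}+o_p(1)$. On $\{\kappa_i\ge\kappa\}$, outside an event of vanishing probability, $\hat\Xi\succeq(\kappa/2)I$ and

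$$\hat\zeta_{ia}-\zeta_{ia}=\hat\Xi^{-1}\,m^{-1}\sum_l\hat\phi_a(t_{il})\{\Delta_i(t_{il})+\varepsilon_{il}\}.$$

The average involving $\Delta_i$ is $O_p(\varrho_0)$, again by Cauchy–Schwarz. The average involving the errors is centered, with second moment at most $C/(mp)$. This proves the first claim. The second follows from $\mathbb E\|\Xi_{ia}-I\|^2\le C/m$ and Markov's inequality. ∎

**Proof of Theorem 5.** We perturb the following base model. The function $\phi_{ak}$ is the normalized Legendre polynomial on $[0,1]$ of degree $(a-1)K+k-1$, and $\rho_{ak}=(q-a+1)K-k+1$. With $p_0=\lfloor p/(2q)\rfloor$, each column of $B$ has $p_0$ entries equal to $(p/p_0)^{1/2}$, and the columns have disjoint supports. All other entries are zero, so at least $p/2$ rows vanish. Rows may be permuted. For large $L$ and a small constant $c_0$, all models below satisfy the required conditions.

a) *Loadings.* For a zero row $j$ and $\delta\le1$, replace $\beta_1$ by

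$$(1-\delta^2/p)^{1/2}\beta_1+\delta p^{-1/2}e_j .$$

This preserves (I1), moves $b_j$ by $\delta$, and moves $B$ by at most $\sqrt2\,\delta$. Revealing the scores can only increase the divergence, so $\mathrm{KL}\le N\Lambda_1\delta^2$. Apply (F5) to one alternative with $\delta=c_0N^{-1/2}$, and to all zero rows with $\delta=c_0(\log p/N)^{1/2}$. This gives the first two claims.

For the third, set $\phi_{2k}=\phi_{1k}$ and rotate the first two columns of $B$ by the angle $\vartheta=c_0n^{-1/2}$. This has the same effect on the data as rotating each pair $(\xi_{i1k},\xi_{i2k})$, so $\mathrm{KL}\le Cn\vartheta^2$. A row in the support of the first column moves by at least $c\vartheta$, and (F5) applies.

b) *Parametric terms and scores.* In the base model, rotate $(\phi_{11},\phi_{12})$ by $\vartheta=c_0n^{-1/2}$. The joint laws of the latent curves and the data then have $\mathrm{KL}\le Cc_0^2$. By (F5), this gives the term $n^{-1}$ in part (c) of the theorem.

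The two models assign to the same curve $h_{i1}$ scores that differ by this rotation. They differ by at least $c\vartheta$, even up to signs, with probability at least $3/4$. For small $c_0$, the total variation distance between the laws is at most $1/4$. Hence the two probabilities that an estimator has error below $c\vartheta/2$ sum to at most $3/2$. This gives the term $n^{-1/2}$ for the scores.

In the base model, $\phi_{11}=1$. Given the data and all other scores, $\xi_{i11}$ is therefore normal with variance $(\rho_{11}^{-1}+mp)^{-1}$. This gives the term $(mp)^{-1/2}$.

c) *Nonparametric alternatives.* Put $\Phi=(\rho_{1k}^{1/2}\phi_{1k})_{k\le K}$, so that $h_{i1}=\Phi'x_i$ with $x_i\sim N(0,I_K)$. If $K\ge3$, define the vector $\nu(t)$ of quadratic polynomials by

$$\Phi(s)'\nu(t)=(s-t)^2 .$$

If $K=2$, let $\nu=e_1$. In both cases $\inf_t\|\nu(t)\|>0$.

Choose a smooth function $\chi$ of unit norm, supported in $(0,1)$ and orthogonal to the polynomials of degree at most $K+1$. With $J=\lceil(Np_\circ)^{1/(2r+1)}\rceil$ and $\delta=c_0J^{-r}$, set

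$$f_w(t)=\delta\sum_{d=1}^Jw_d\,\chi(Jt-d+1),\qquad \Phi_w=\Phi+f_w\nu,\qquad w\in\{0,1\}^J.$$

Under $\mathbb P_w$, let $h_{i1}=\Phi_w'x_i$. The perturbation has Hölder norm at most $Cc_0$. The nonzero eigenvalues of this process are those of the Gram matrix of $\Phi_w$, and its eigenfunctions are bounded linear combinations of the components $\Phi_{wk}$. So the model belongs to $\mathcal M$. Its eigenspace projection $P_{(w)}$ is within $Cc_0\le1/2$ of $P_{(0)}$.

The function $(f_w-f_{w'})\nu_k$ is annihilated by $P_{(0)}$. Therefore

$$\|(P_{(w)}-P_{(w')})\Phi_{wk}\|=\|(I-P_{(w')})(f_w-f_{w'})\nu_k\|\ge\tfrac12\|(f_w-f_{w'})\nu_k\| .$$

It follows that $\|P_{(w)}-P_{(w')}\|\ge c\|f_w-f_{w'}\|$. The same lower bound, with a smaller constant, holds for the distance between the two systems of eigenfunctions.

By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), there are $w=0$ and at least $2^{J/8}$ further vectors with pairwise Hamming distance at least $J/8$. Their eigenfunctions are pairwise at distance at least $c\delta$. Since $Np_\circ\delta^2\le c_0^2J$, by (F5) it suffices to prove

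$$\mathrm{KL}(\mathbb P_w,\mathbb P_0)\le CNp_\circ\delta^2 . \tag{15}$$

Only the variables $y_{il}=p^{-1}B_1'X_{il}$ carry information about $w$. They equal $h_{i1}(t_{il})$ plus independent $N(0,1/p)$ errors.

d) *The case $m>K$.* Conditioning on the $x_i$ and the times gives

$$\mathrm{KL}\le\tfrac12Np\int f_w^2\|\nu\|^2\le CNp\delta^2 .$$

In the two remaining cases we use the following fact. The divergence of $N(0,\Omega)$ from $N(0,\Omega_0)$ is at most $\|\Omega_0^{-1/2}(\Omega-\Omega_0)\Omega_0^{-1/2}\|^2$ whenever this norm is at most $1/2$.

e) *The case $m\le K$ with $p_\circ=\sqrt p\log^{m-1}(ep)$.* We may assume $p\le n^{1/r}$, since otherwise the term $n^{-1}$ dominates. Then $J\ge\sqrt p$, so $\delta\sqrt p\le c_0$.

Given one subject's times, let $F$ and $\Delta$ be the $m\times K$ matrices with rows $\Phi(t_l)'$ and $f_w(t_l)\nu(t_l)'$. The two covariance matrices are

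$$\Omega_0=FF'+p^{-1}I,\qquad \Omega=(F+\Delta)(F+\Delta)'+p^{-1}I .$$

Put $x=\|\Omega_0^{-1/2}\Delta\|$, so that $x\le C\delta\sqrt p\le Cc_0$. The operator norm of $\Omega_0^{-1/2}F$ is at most one. Hence the normalized difference of the covariances has norm at most $2x+x^2$. The conditional divergence is thus at most

$$Cx^2\le C\delta^2(\sigma^2+p^{-1})^{-1},$$

where $\sigma^2$ is the smallest eigenvalue of $FF'$.

The Lagrange polynomials for $t_1,\dots,t_m$ have degree $m-1\le K-1$. Their coefficients in the basis $\Phi$ form a right inverse of $F$, and so

$$\sigma^{-1}\le C\max_l\prod_{l'\ne l}|t_l-t_{l'}|^{-1}.$$

For $0<\theta<1/2$, we have $\int_0^1|t-t'|^{-2\theta}dt'\le2/(1-2\theta)$. Conditioning on $t_l$ in each product gives

$$\mathbb E(\sigma^2+p^{-1})^{-1}\le p^{1-\theta}\,\mathbb E\sigma^{-2\theta}\le Cp^{1-\theta}(1-2\theta)^{-(m-1)} .$$

With $1-2\theta=1/\log(ep)$, the right side is at most $Cp_\circ$. Summing over subjects proves (15).

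f) *The case $m=2<K$.* Transform $(y_1,y_2)$ to $\big(y_1,(y_2-y_1)/(t_2-t_1)\big)$. Under $\mathbb P_0$, the conditional covariance of this vector is at least $cI$, uniformly in the times and in $p$, because the span of $\Phi$ contains $1$ and $t$.

Put $v=f_w\nu$. By the choice of $\nu$, the covariance function of $h_{i1}$ changes by

$$(s-t)^2\{f_w(s)+f_w(t)\}+v(s)'v(t).$$

Write $\bar f=f_w(t_1)+f_w(t_2)$ and $\bar v=\{v(t_2)-v(t_1)\}/(t_2-t_1)$. The three entries of the transformed covariance change by

$$\|v(t_1)\|^2,\qquad (t_2-t_1)\bar f+v(t_1)'\bar v,\qquad -2\bar f+\|\bar v\|^2 .$$

We have $|\bar f|+\|v(t_1)\|\le C\delta$ and $\|\bar v\|\le CJ\delta$. Since $r\ge2$, also $J^2\delta^2\le\delta$. All three changes are therefore at most $C\delta$ in absolute value, and the divergence is at most $C\delta^2$ per subject. This proves (15) with $p_\circ=1$. ∎
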